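# Limit experiments and optimal estimators for the switching threshold of a discretely observed process driven by small fractional noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional system, perturbed by $\varepsilon$ times a fractional Brownian motion with Hurst index $H\in(0,1)$, changes its drift when it crosses an unknown level of a known function. It is observed at $n$ equidistant times. We find the limit experiment for this level when $\varepsilon\to0$ and $n\varepsilon\to\infty$. The optimal rate is $\varepsilon n^{-H}+\varepsilon^{1/(1-H)}$, and the model is locally asymptotically mixed normal if and only if $\varepsilon n^{1-H}\to0$. A least squares estimator that uses neither $H$ nor the drifts attains the rate. We also characterize the exact local asymptotic minimax risk and show that it is attained.

## 1 Introduction

Let $W$ be a two-sided $d$-dimensional fractional Brownian motion with independent components and Hurst index $H\in(0,1)$, defined on a filtered probability space. We consider the equation

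$$
X_t=x_0+\int_0^t b(X_s,\theta)\,ds+\varepsilon W_t\quad(0\le t\le1),\qquad
b(x,\theta)=\begin{cases}b_-(x),&g(x)<\theta,\\ b_+(x),&g(x)\ge\theta,\end{cases}
\tag{1.1}
$$

where the threshold $\theta$ is an unknown point of an open interval $\Theta$. The unperturbed trajectory crosses the surface $\{g=\theta\}$ once, transversally. Our aim is to determine exactly how much the sample $(X_{k/n})_{k=0}^n$ says about $\theta$ when $\varepsilon\to0$ and $n\to\infty$.

Inference under small fractional noise has been developed for smooth drifts (see Nakajima and Shimizu [14]; Bourguin, Gailus and Spiliopoulos [1]). Our starting point is the paper of Nakajima, Nakamura and Shimizu [13]. They show that the least squares estimator from discrete data is asymptotically normal at rate $\varepsilon$ if $n\varepsilon\to\infty$ and, when $H\le1/2$, also $\varepsilon n^{1-H}\to0$. There the last condition comes from a pathwise estimate. We show that in (1.1) it is an exact statistical boundary, for every $H$.

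The theory of singular parameters goes back to Ibragimov and Has'minskii [4]. The closest work is that of Kutoyants [6, 8] on change points and cusps for continuously observed diffusions with small Brownian noise. For thresholds and discontinuous signals over long time intervals, see Kutoyants [7] and Höpfner and Kutoyants [3]. Murari *et al.* [12] study numerical recovery of switching surfaces under measurement noise. To our knowledge, the optimal rate and the limit experiment in (1.1) were not known for discrete data, even when $H=1/2$, nor for continuous data when $H\ne1/2$. The answer is as follows.

| $\lim\varepsilon n^{1-H}$ | optimal rate | limit experiment |
|---|---|---|
| $0$ | $\varepsilon n^{-H}=o(1/n)$ | mixed normal; the information depends on where the crossing falls between two observations |
| finite, positive | $1/n$ | a fractional motion on $\mathbb R$ that changes velocity at an unknown level, observed on $\mathbb Z$ |
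| $\infty$ | $\varepsilon^{1/(1-H)}$ | the same motion, observed continuously |

The sample has no explicit likelihood, and there is no Markov property. Moreover, the crossing time fluctuates on the scale $\varepsilon$, which is much longer than the period that carries the information. We use two main tools. The first is convergence in total variation of the noise, seen from the crossing, to a Palm-type measure. The second is that revealing the whole path far from the crossing adds no information in the limit.

Section 2 contains the results and Section 3 the proofs. Section 4 works out an example.

## 2 Main results

Put $t_k=k/n$, $D_k=X_{t_{k+1}}-X_{t_k}$ and $\rho=\lceil n\sqrt\varepsilon\rceil/n$. We define an estimator in three steps.

1. Let $\tilde t$ maximize $|X_{t+\rho}-2X_t+X_{t-\rho}|$ over the sampling times in $[\rho,1-\rho]$. Put $\hat v_-=(X_{\tilde t}-X_{\tilde t-\rho})/\rho$ and $\hat v_+=(X_{\tilde t+\rho}-X_{\tilde t})/\rho$.
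2. Among the $k$ with $|t_k-\tilde t|\le\rho$, let $\hat k$ minimize $\sum_{j<k}|D_j-\hat v_-/n|^2+\sum_{j\ge k}|D_j-\hat v_+/n|^2$.
3. Let $\hat s\in[0,2]$ minimize $|D_{\hat k-1}+D_{\hat k}-sD_{\hat k-2}-(2-s)D_{\hat k+1}|^2$, and set
$$\hat\theta_n=g\big(X_{t_{\hat k-1}}+\hat sD_{\hat k-2}\big).$$

Ties are broken by taking the smallest value. If an index is out of range, $\hat\theta_n$ is arbitrary.

We make the following assumptions.

- **(A1)** $b_\pm$ are bounded and have bounded continuous derivatives. Also $g\in C^2(\mathbb R^d)$, and $\nabla g\ne0$ on $g^{-1}(\Theta)$.
- **(A2)** For every $\theta\in\Theta$ we have $g(x_0)<\theta$, and the solution $x^-$ of $\dot x=b_-(x)$ starting at $x_0$ first reaches $\{g=\theta\}$ at a time $\tau\in(0,1)$ and a point $p$. With $\nu=\nabla g(p)$ and $v_\pm=b_\pm(p)$, the numbers $a_\pm=\nu\cdot v_\pm$ are positive. The solution $x^+$ of $\dot x=b_+(x)$, $x_\tau=p$, satisfies $g(x^+)>\theta$ on $(\tau,1]$.
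- **(A3)** $\Delta=v_+-v_-\ne0$ for every $\theta\in\Theta$.
- **(A4)** $\varepsilon=\varepsilon_n\to0$, $n\varepsilon\to\infty$ and $\varepsilon n^{1-H}\to\lambda\in[0,\infty]$.

Equation (1.1) has a weak solution that is unique in law (Section 3.1). Let $P^n_\theta$ be the law of the sample, and put

$$
r_n=\begin{cases}\varepsilon n^{-H},&\lambda=0,\\ 1/n,&0<\lambda<\infty,\\ \varepsilon^{1/(1-H)},&\lambda=\infty.\end{cases}
\tag{2.1}
$$

In all cases $r_n\asymp\varepsilon n^{-H}+\varepsilon^{1/(1-H)}$.

Fix $\theta_0\in\Theta$ and evaluate $\tau,p,\nu,v_\pm,a_\pm,\Delta$ at $\theta_0$. We define laws $Q_u$, $u\in\mathbb R$.

*The case $\lambda=0$.* Put $\kappa=0$. Let $S$ be uniform on $(0,1)$ and independent of $W$. Let $\chi$ equal $0$ on $(-\infty,S]$, equal $1$ on $[1,\infty)$, and be affine on $[S,1]$. Then $Q_u$ is the law of $(S,Y)$, where

$$
Y_t=W_t+\chi(t)\,\frac{\nu\cdot W_S-u}{a_-}\,\Delta\qquad(t\in\mathbb R).
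\tag{2.2}
$$

*The case $\lambda>0$.* Put $\kappa=\lambda$ if $\lambda<\infty$, and $\kappa=1$ otherwise. Write $v(x)=v_-+\Delta1_{\{x\ge0\}}$. For $z\in\mathbb R$, let $F_t=z+a_-t+\kappa\,\nu\cdot W_t$, and solve

$$
N_t=F_t+(a_+-a_-)\int_{-\infty}^t1_{\{N_s\ge u\}}ds,\qquad
Y_t=\int_0^tv(N_s-u)\,ds+\kappa W_t\qquad(t\in\mathbb R),
\tag{2.3}
$$

with $N=F$ near $-\infty$. Thus $N=N_0+\nu\cdot Y$. Give $(z,W)$ the $\sigma$-finite distribution $\mu=a_-^{-1}dz\otimes P$, where $P$ is the law of $W$. Then $Q_u$ is the law of $(N_0,Y)$ under the restriction of $\mu$ to
$$\{N_0\ge0,\ N_k<0\text{ for all integers }k<0\}.$$
It is a probability measure by Lemma 4.

Let $\mathbb T=\mathbb Z$ if $\lambda<\infty$ and $\mathbb T=\mathbb R$ if $\lambda=\infty$. The experiment $\mathcal E_\lambda$ consists in observing, under $Q_u$, the first coordinate ($S$ or $N_0$) and $(Y_t)_{t\in\mathbb T}$.

**Theorem 1.** *Suppose that (A1)–(A4) hold. Then $r_n^{-1}(\hat\theta_n-\theta)$ is asymptotically tight under $P^n_\theta$, uniformly for $\theta$ in compact subsets of $\Theta$.*

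The next theorem is the main result.

**Theorem 2.** *Suppose that (A1)–(A4) hold, and let $\theta_n\to\theta_0$ and $M>0$. Then the Le Cam distance between $\{P^n_{\theta_n+r_nu}:|u|\le M\}$ and the restriction of $\mathcal E_\lambda$ to $|u|\le M$ tends to zero.*

The model is *locally asymptotically mixed normal* (LAMN) at $\theta_0$, with rate $\varphi_n\to0$ and information $I$, if for every $u$
$$
\log\frac{dP^n_{\theta_0+\varphi_nu}}{dP^n_{\theta_0}}=uJ_n-\frac{u^2}2I_n+o_P(1),\qquad (J_n,I_n)\xrightarrow{d}(I^{1/2}\mathcal N,I).
$$
Here $0<I<\infty$ a.s., and $\mathcal N$ is standard normal and independent of $I$. For $0<s<1$ put

$$
\Sigma(s)=\operatorname{Cov}\Big(W_1+\frac{\nu\cdot W_s}{a_-}\Delta\ \Big|\ W_{k+1}-W_k,\ k\in\mathbb Z\setminus\{0\}\Big),\qquad
I(s)=\frac{\Delta^\top\Sigma(s)^{-1}\Delta}{a_-^2}.
\tag{2.4}
$$

**Theorem 3.** *Suppose that (A1)–(A4) hold.*

1. *If $\lambda=0$, the model is LAMN at $\theta_0$ with rate $\varepsilon n^{-H}$ and information $I(S)$.*
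2. *If $\lambda>0$, the model is not LAMN at $\theta_0$ for any rate.*

Let $\ell:\mathbb R\to[0,1]$ be continuous, even, nondecreasing on $[0,\infty)$, and zero only at $0$. Estimators may be randomized. Let $R_M(\theta_0)$ be the minimax risk for estimating $u\in[-M,M]$ in $\mathcal E_\lambda$ with loss $\ell$, and put $R=\lim_{M\to\infty}R_M$.

**Theorem 4.** *Suppose that (A1)–(A4) hold. Then $R$ is positive and continuous on $\Theta$, and all estimators $\tilde\theta_n$ satisfy*
$$
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|\theta-\theta_0|\le Mr_n}E_\theta\,\ell\big(r_n^{-1}(\tilde\theta_n-\theta)\big)\ge R(\theta_0).
$$
*There is one sequence of estimators $\theta_n^*$ such that, for every compact $\mathcal K\subset\Theta$,*
$$
\limsup_{n\to\infty}\sup_{\theta\in\mathcal K}\Big\{E_\theta\,\ell\big(r_n^{-1}(\theta^*_n-\theta)\big)-R(\theta)\Big\}\le0.
$$
*If $\lambda=0$, then $R(\theta_0)=E\,\ell(I(S)^{-1/2}\mathcal N)$.*

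**Remark 1.** The contrast $\sum_k|D_k-b(X_{t_k},\theta)/n|^2$ of [13] is constant between consecutive values of $g(X_{t_k})$. When $\lambda=0$, these gaps have order $1/n$ near the crossing, which is much larger than $r_n$. Step 3 recovers the information inside the gap.

**Remark 2.** When $\lambda=\infty$, the proof of Theorem 2 reconstructs the whole path of $X$. Hence $\mathcal E_\infty$ is also the limit experiment for continuous observation, and the sample achieves the continuous-record rate exactly when $\lambda>0$. For $\lambda>0$ we have no closed formula for $R$ or $\theta^*_n$. For $\lambda=0$, see Remark 3.

## 3 Proof

We write $\|\cdot\|$ for total variation distance and $[\,\cdot\,]_\gamma$ for the $\gamma$-Hölder seminorm.

### 3.1 Auxiliary results

We use the Mandelbrot–Van Ness representation

$$
W_t=c_H\int_{\mathbb R}\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)\,dB_s
\tag{3.1}
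$$

and the following standard facts (see Picard [16]). The increments of $B$ and of $W$ before any given time determine each other. The Cameron–Martin shifts of $W$ are the functions $\int_0^\cdot h$, with $h$ in the homogeneous Sobolev space $\mathcal H$ of order $H-1/2$ on $\mathbb R$. Such a shift corresponds to the shift $\int_0^\cdot\mathcal Dh$ of $B$. Here $\mathcal D$ is a multiple of the left-sided fractional derivative of order $H-1/2$. It is causal, and $\|\mathcal Dh\|_{L^2}=\|h\|_{\mathcal H}$.

Multiplication by the indicator of an interval is bounded on $\mathcal H$, uniformly in the interval. This is the boundedness of the Hilbert transform on $L^2(|\omega|^{2H-1}d\omega)$. By density, $h1_{[-K,K]}\to h$ in $\mathcal H$ as $K\to\infty$.

In Lemmas 1–3, $B$ is an $(\mathcal F_t)$-Brownian motion for $t\ge0$. Its past is $\mathcal F_0$-measurable, with a law absolutely continuous with respect to Wiener measure. This setting is preserved by rescaling around a stopping time with countably many values. We consider processes

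$$
Y_t=\int_0^t\beta_s\,ds+\kappa W_t\quad(t\ge0),\qquad\beta\text{ progressively measurable},\quad|\beta|\le C_0,
\tag{3.2}
$$

where, in these three lemmas, $\kappa>0$ is arbitrary.

**Lemma 1.** *For $0<t\le T$, the conditional law of $Y_t$ given $\mathcal F_0$ has a density bounded by $Ct^{-Hd}$, where $C=C(C_0,\kappa,T,H,d)$.*

*Proof.* Let $\tau_j=t(1-2^{-j})$. Let $M_j$ be $\int_0^{\tau_j}\beta$ plus $\kappa$ times the part of (3.1) over $(-\infty,\tau_j]$. Then $M_j\to Y_t$. The difference $M_{j+1}-M_j$ is the sum of two vectors. One is $N(0,s_j^2\,\mathrm{Id})$ and independent of $\mathcal F_{\tau_j}$, with $s_j=c\kappa(t2^{-j})^H$. The other has length at most $c_j=C_0t2^{-j}$.

Fix $J$ and $\eta>0$. Define functions on $\mathbb R$ backwards: $V_J=1_{[-\eta,\eta]}$, and $V_j$ is the convolution of $x\mapsto\sup_{|x'-x|\le c_j}V_{j+1}(x')$ with the $N(0,s_j^2)$ density. Both operations preserve symmetry and unimodality. Therefore, for $j<J$,
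$$
\|V_j\|_1=\|V_{j+1}\|_1+2c_j\|V_{j+1}\|_\infty,\qquad\|V_j\|_\infty\le\|V_j\|_1/s_j .
$$
Since $\sum_jc_j/s_{j+1}\le Ct^{1-H}$, we obtain $\|V_0\|_\infty\le C(\eta+c_{J-1})/s_0$.

For $x\in\mathbb R^d$, the sequence $\prod_{i=1}^dV_j(M^i_j-x^i)$ is a supermartingale by construction. Hence $P(|M_J-x|_\infty\le\eta\mid\mathcal F_0)\le\|V_0\|_\infty^d$. Letting $J\to\infty$ gives $P(|Y_t-x|_\infty<\eta\mid\mathcal F_0)\le(C\eta t^{-H})^d$. ∎

Choose $\gamma\in(0,H)$ and $q\in(0,1)$ with $q\gamma>2H-1$, which is possible because $H<1$. For $h$ on $[0,T]$, extended by zero, put
$$
\|h\|_*^2=\int_0^T|h_t|^2dt+\int_0^T\!\!\int_0^T\frac{|h_t-h_s|^2}{|t-s|^{1+q\gamma}}\,ds\,dt .
$$
This is a Sobolev norm of order $q\gamma/2\in(H-\frac12,\frac12)$, and $\gamma$-Hölder functions are multipliers for it. By interpolation there is $\vartheta\in[0,1)$ with

$$
\|h\|_{\mathcal H}\le C_T\|h\|_{L^2}^{1-\vartheta}\|h\|_*^{\vartheta}.
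\tag{3.3}
$$

**Lemma 2.**

1. *Let $Y$ be as in (3.2). Let $G$ be an $\mathcal F_0$-measurable $C^1$ function with $G(0)\ne0$ and $\nabla G\ne0$ on $\{G=0\}$. Then $\|1_{\{G(Y)\ge0\}}\|_*<\infty$ a.s.*
2. *Let $(Y^n,G_n)$ be as in part 1, with $C_0,\kappa$ fixed and $[Y^n]_\gamma$ tight. Let $A_n(x)=y_n+\nu\cdot x$, where $y_n$ is $\mathcal F_0$-measurable and $1/y_n$ is tight. Suppose that $G_n-A_n\to0$ in probability in $C^1$ on every ball. Then $1_{\{G_n(Y^n)\ge0\}}$ and $1_{\{A_n(Y^n)\ge0\}}$ have tight norms $\|\cdot\|_*$, and their difference tends to zero in probability in $L^2[0,T]$.*

*Proof.* If $1_{\{N_t\ge0\}}\ne1_{\{N_s\ge0\}}$ for a real function $N$, then $|N_t|\le[N]_\gamma|t-s|^\gamma$. Integrating in $s$ gives

$$
\iint\frac{|1_{\{N_t\ge0\}}-1_{\{N_s\ge0\}}|}{|t-s|^{1+q\gamma}}\,ds\,dt\le C[N]_\gamma^q\int_0^T|N_t|^{-q}dt .
\tag{3.4}
$$

Take $N=G(Y)$. With probability close to one for small $\eta$, we have $|Y|\le1/\eta$ on $[0,T]$ and $|N|\ge\eta$ on $[0,\eta]$. By Lemma 1,
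$$
E\Big[\int_\eta^T|G(Y_t)|^{-q}1_{\{|Y_t|\le1/\eta\}}dt\ \Big|\ \mathcal F_0\Big]\le C_\eta\int_{|x|\le1/\eta}|G(x)|^{-q}dx<\infty .
$$
This proves part 1. In part 2 these bounds hold in probability uniformly in $n$, for both $G_n$ and $A_n$. Finally, the set of times at which the two indicators differ has measure at most
$$\sup_t|(G_n-A_n)(Y^n_t)|^q\int_0^T|A_n(Y^n_t)|^{-q}dt=o_P(1).\qquad∎$$

Let $\zeta$ be an $\mathcal F_0$-measurable random element that includes the past of $B$. We call a bounded nonanticipating functional $\beta_t(\zeta,Y)$ *admissible* if it vanishes outside some interval $[0,T]$ and belongs to $\mathcal H$ a.s. along every process of the form (3.2). Consider

$$
Y_t=\int_0^t\beta_s(\zeta,Y)\,ds+\kappa W_t\qquad(t\ge0).
\tag{3.5}
$$

**Lemma 3.** *For admissible $\beta$, the conditional law given $\zeta$ of a solution of (3.5) is unique and is equivalent to that of $\kappa W$. Let $Y^1,Y^2$ be solutions for admissible $\beta^1,\beta^2$, with the same law of $\zeta$, and put $h=\kappa^{-1}(\beta^2-\beta^1)(\zeta,Y^1)$. The log-density of the second law with respect to the first, evaluated at $(\zeta,Y^1)$, is*

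$$
\int_0^\infty\mathcal Dh\cdot dB-\tfrac12\|h\|_{\mathcal H}^2 .
\tag{3.6}
$$

*Moreover, for a universal increasing function $\omega$ with $\omega(0+)=0$,*

$$
\|\mathrm{Law}(\zeta,Y^1)-\mathrm{Law}(\zeta,Y^2)\|\le\omega\big(E\min(1,\|h\|_{\mathcal H})\big).
\tag{3.7}
$$

*Proof.* Put $\tilde B=B+\int_0^\cdot\psi$, where $\psi=\kappa^{-1}\mathcal D\beta(\zeta,Y)$. Then $Y/\kappa$ is the transform (3.1) of $\tilde B$, defined pathwise by integration by parts. So, given $\zeta$, the process $\psi$ is a nonanticipating functional of $\tilde B$. By admissibility, $\int_0^\infty|\psi|^2<\infty$ a.s., both along $\tilde B$ and along a Brownian motion. Under these two conditions the law of $\tilde B$ is equivalent to Wiener measure, with the Girsanov density (Liptser and Shiryaev [10], Theorem 7.7; a deterministic time change covers the infinite horizon).

Dividing two such densities gives (3.6). The variable (3.6) is small in probability when $\|h\|_{\mathcal H}$ is, and the distance in (3.7) is the expectation of $(1-\text{density})_+$. ∎

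By Lemma 2 and (3.3), the drift in (1.1) is admissible, so uniqueness in law holds. For existence, mollify $b(\cdot,\theta)$. The resulting solutions are tight jointly with $B$, and in every limit $X-x_0$ has the form (3.2). By Lemma 1 the limit spends no time on $\{g=\theta\}$, so it solves (1.1). For earlier Girsanov arguments with discontinuous drift, see Nualart and Ouknine [15] and Mishura and Nualart [11].

From now on $\kappa$ is as in Section 2. For an integer $L\ge1$, let $\Pi_L$ be the restriction of $\mu$ to
$$\{F_0\ge-La_-,\ F_k<-La_-\text{ for all integers }k<0\}.$$
We use this definition also for $\kappa=0$. In that case $-z/a_-$ is uniform on $(L-1,L]$ and $W$ is an independent fractional Brownian motion. In all cases the law of $(z+La_-,W)$ under $\Pi_L$ does not depend on $L$.

**Lemma 4.** *$\Pi_L$ is a probability measure. If $\lambda>0$, then (2.3) has a unique solution $\mu$-a.e. The law $Q_u$ is obtained by drawing $(z,W)$ from $\Pi_L$, solving (2.3), and moving the time origin to the first integer at which $N\ge0$.*

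*Proof.* Put $m_j=\max_{k\le j}(a_-k+\kappa\,\nu\cdot W_k)$, which is integrable. The mass of $\Pi_L$ is $a_-^{-1}E(-m_{-1})_+=a_-^{-1}E(m_0-m_{-1})$. This equals one by stationarity of the increments.

The time shifts $(z,W)\mapsto(F_k,W_{k+\cdot}-W_k)$ preserve $\mu$. We have $F_t\to-\infty$ as $t\to-\infty$, and $N=F$ until $F$ reaches $u$. It is therefore enough to solve the equation forward from time $0$, with $z<u$.

For each path of $W$, the scalar Filippov inclusion [2] for $N-\kappa\,\nu\cdot W$ has a minimal and a maximal solution, and these are adapted. By Lemma 1 the corresponding processes $N$ spend no time at $u$, so they solve the equation. By Lemma 3 they have the same law. Being ordered, they coincide.

Uniqueness implies that the solution commutes with the time shifts. Both $F_t$ and $N_t$ tend to $\pm\infty$ as $t\to\pm\infty$. Hence the sets defining $\Pi_L$ and $Q_u$ each contain exactly one point of almost every orbit of the integer shifts. The map from one set to the other is a shift on each of countably many pieces, so it preserves $\mu$. ∎

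Let $\mathbb T_n=\mathbb Z$ if $\lambda<\infty$, and $\mathbb T_n=\lceil n\varepsilon^{1/(1-H)}\rceil^{-1}\mathbb Z$ if $\lambda=\infty$. For an integer $K$, define $\sigma$-fields $\mathcal G^-_{K,n}\subset\mathcal G\subset\mathcal G^+_K$. They are generated by the first coordinate and by the $Y_t$ with $t$ in, respectively,
$$\mathbb T_n\cap[-K,K],\qquad\mathbb T,\qquad\mathbb T\cup\{|t|\ge K\}.$$

**Lemma 5.** *The laws $Q_u$ are mutually equivalent. For $u$ in a finite set, the experiments given by $Q_u$ on $\mathcal G_K^+$ and on $\mathcal G^-_{K,n}$ converge to $\mathcal E_\lambda$ in Le Cam distance, as $n\to\infty$ and then $K\to\infty$.*

*Proof.* We first find a Gaussian reference law $\mathbb G$. If $\lambda=0$, let $\mathbb G$ be the law of $(S,W)$. Given $S$ and the path up to $S$, (2.2) is a Cameron–Martin shift, so $Q_u$ is equivalent to $\mathbb G$.

If $\lambda>0$, let $\mathbb G$ be the law under which $N_0$ is standard normal and, independently, $Y_t=v_-t+\Delta t_++\kappa W_t$. Consider the paths with $N<u$ on $(-\infty,-k]$ and $N>u$ on $[k,\infty)$. On this set, compare $\mathbb G$ with the image of $\mu$ under (2.3). The distributions of $N_{-k}$ and the earlier increments are equivalent, by translation invariance of Lebesgue measure. The later drifts differ only on $[-k,k]$, so the conditional laws of the later increments are equivalent by Lemma 3. Let $k\to\infty$. Then $Q_u$ is equivalent to the restriction of $\mathbb G$ to a set of paths that does not depend on $u$.

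Let $f_u=dQ_u/d\mathbb G$. It suffices to show that the conditional expectations of $f_u$ given the two $\sigma$-fields tend to $E_{\mathbb G}[f_u\mid\mathcal G]$ in $L^1(\mathbb G)$. For $\mathcal G^-_{K,n}$, this follows by approximation with bounded continuous functions of finitely many coordinates. For $\mathcal G_K^+$ there is nothing to prove if $\lambda=\infty$.

Let $\lambda<\infty$. The Gaussian spaces generating $\mathcal G^+_K$ decrease in $K$. We claim that their intersection is the closed span of the $W_k$, $k\in\mathbb Z$. An element orthogonal to this span corresponds to $h\in\mathcal H$ with $\int_0^kh=0$ for all $k\in\mathbb Z$. The primitive of $h1_{[-K,K]}$ then vanishes on $\mathbb Z\cup\{|t|\ge K\}$, so this function is orthogonal to the $K$th space. It converges to $h$, which proves the claim.

The orthogonal projections therefore converge strongly. This gives convergence of the conditional expectations for exponentials of Gaussian variables multiplied by bounded functions of the first coordinate. These span a dense subspace of $L^1(\mathbb G)$. ∎

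### 3.2 The process near the crossing

Fix $\theta_n\to\theta_0$. The true parameter is $\theta=\theta_n+r_nu_n$, where $u_n\to u$ and $|u_n|\le M$. The symbol $\eta_L$ denotes quantities that tend to zero as $L\to\infty$, uniformly over such sequences $(u_n)$.

We choose a time unit $\delta$ and a space unit $\delta'$ by
$$
\delta=\begin{cases}1/n,&\lambda<\infty,\\ \lceil n\varepsilon^{1/(1-H)}\rceil/n,&\lambda=\infty,\end{cases}\qquad
\delta'=\begin{cases}\delta,&\lambda=0,\\ \varepsilon\delta^H/\kappa,&\lambda>0,\end{cases}\qquad
\kappa_n=\frac{\varepsilon\delta^H}{\delta'} .
$$
Then $\delta'/\delta\to1$ and $\delta/\varepsilon\to0$. If $\lambda>0$, then $\kappa_n=\kappa$ and $r_n/\delta'\to1$. If $\lambda=0$, then $\kappa_n\to0$, $r_n=\delta\kappa_n$ and $\delta=o(\kappa_n)$.

We randomize the early part of the motion. Let $U$ be $\mathcal F_0$-measurable and independent of $W$, with a continuous density $\pi$ compactly supported in $(-1,1)$. Add to the drift in (1.1) the term
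$$\varepsilon\alpha_nU\,\tfrac2\tau\,\dot x^-_t\,1_{[0,\tau/2]}(t).$$
If $\alpha_n\to0$, then by (3.7) the law of $X$ changes by $o(1)$ in total variation, uniformly in $\theta$. We may thus prove Theorems 1 and 2 for the modified equation.

Let $X^-$ solve the modified equation with $b_-$ in place of $b$. It does not depend on $\theta$, and $X=X^-$ until $g(X^-)$ reaches $\theta$. Fix an integer $L\ge3$. Let $\sigma$ be the first time in $\delta\mathbb Z\cap[0,1]$ at which $g(X^-)\ge\theta_n-La_-\delta'$, or the last point of this set if there is none. Then $\sigma\to\tau$ and $X^-_\sigma\to p$ in probability. Put
$$
y=\frac{g(X^-_\sigma)-\theta_n}{\delta'},\quad
W^\sigma_t=\frac{W_{\sigma+\delta t}-W_\sigma}{\delta^H},\quad
Y^n_t=\frac{X_{\sigma+\delta t}-X_\sigma}{\delta'},\quad
N^n_t=\frac{g(X_{\sigma+\delta t})-\theta_n}{\delta'} .
$$

Choose $c>0$ and a ball around $p$ such that $\nabla g(x)\cdot b_\pm(x')\ge2c$ for all $x,x'$ in the ball. For small $t_*>0$, the interval $[\tau-t_*,\tau+t_*]$ lies in $(\tau/2,1)$, and $X$ and $X^-$ stay in the ball during it with probability tending to one. On this interval the mean value theorem gives

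$$
N^n_t-N^n_s\ge c(t-s)-C\kappa_n|W^\sigma_t-W^\sigma_s|\qquad(s\le t).
\tag{3.8}
$$

The same holds for $X^-$, and with any other time origin in the interval. Before $\tau-t_*$, the process $g(X^-)$ stays a fixed distance below $\theta_0$ with probability tending to one.

**Lemma 6.** *There is a sequence $\alpha_n\to0$ such that, for every $L$, the law of $(y,W^\sigma)$ converges to $\Pi_L$ in total variation.*

*Proof.* By a diagonal argument, it suffices to treat a constant $\alpha_n=\alpha>0$.

Let $s\in\delta\mathbb Z$ with $|s-\tau|\le t_*$. The path $w=W_{s+\cdot}-W_s$ has law $P$ and is independent of $U$. Write $g(X^-_s)=G_s(U,w)$, where the driving path is $w_{\cdot-s}-w_{-s}$. We sum the contributions of the events $\{\sigma=s\}$ while holding $w$ fixed.

Restrict $w|_{[-1,0]}$ to a compact set and $y$ to a bounded set. The following estimates are uniform under these restrictions. Let $\tau_n$ be the time at which $g(x^-)$ reaches $\theta_n$. Since $X^-=x^-+O(\varepsilon)$, the equation $G_s(U,w)=\theta_n+\delta'y$ forces $|s-\tau_n|=O(\varepsilon)$. For such $s$, linearizing the equation for $X^-$ gives
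$$
G_s(U,w)=\theta_n+a_-(s-\tau_n)+\varepsilon\big(\alpha a_-U+\Gamma(w)\big)+o(\varepsilon),\qquad
\partial_UG_s=\varepsilon\alpha a_-(1+o(1)).
$$
Here $\Gamma(w)$ is the linear response of $g(x^-_\tau)$ to $w_{\cdot-\tau}-w_{-\tau}$; equicontinuity allows us to replace $s$ by $\tau$ in it. The coefficient of $U$ comes from the fact that $\dot x^-$ solves the linearized equation.

So the root $U_s$ is unique when it exists, and
$$U_s=-\frac{s-\tau_n}{\varepsilon\alpha}-\frac{\Gamma(w)}{\alpha a_-}+o(1).$$
By a change of variables, the part of the law of $(y,W_{\sigma+\cdot}-W_\sigma)$ under consideration has density
$$
\sum_s\frac{\delta'\,\pi(U_s)}{\partial_UG_s(U_s,w)}\,1_{\{\sigma=s\}}
$$
with respect to $dy\otimes P$. Without the indicators this is a Riemann sum of mesh $\delta/(\varepsilon\alpha)\to0$, and it converges to $1/a_-$.

It remains to identify the indicators. The path $\tilde w=\delta^{-H}w_{\delta\cdot}$ again has law $P$. We have $\sigma=s$ exactly when $y\ge-La_-$ and the rescaled level of $X^-$ at every earlier grid time $s+k\delta$ is below $-La_-$. For fixed $k$, this level equals $y+a_-k+\kappa\,\nu\cdot\tilde w_k+o_P(1)$, uniformly in $s$. By (3.8) and the sentences following it, the conditions with $k\le-K$ hold automatically, outside a set of $\tilde w$ whose probability is small for large $K$. The same is true of the conditions defining $\Pi_L$.

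Hence the density, as a function of $(y,\tilde w)$, converges locally in measure to that of $\Pi_L$. Since $\Pi_L$ has mass one, Scheffé's lemma completes the proof. ∎

We fix this sequence $\alpha_n$ and put $T=\lceil2a_-/c\rceil L$, so that $T\ge4L$.

**Lemma 7.** *Let $\Omega_L$ be the event that $g(X)<\theta$ on $[0,\sigma]$ and $g(X)>\theta$ on $[\sigma+T\delta,1]$. Then $\liminf_nP(\Omega_L)\ge1-\eta_L$. If $\lambda=0$, then $P(\Omega_L)\to1$.*

*Proof.* Under $\Pi_L$, the law of $(z+La_-,W)$ does not depend on $L$, and $W_t=o(|t|)$. By Lemma 6 and (3.8), the rescaled level of $X^-$ before $\sigma$ is therefore at most $-La_-+O_P(1)$, with a limiting bound independent of $L$. The rescaled threshold is bounded. So, with limiting probability at least $1-\eta_L$, we have $X=X^-$ and $g(X)<\theta$ on $[0,\sigma]$.

On this event, (3.8) gives $N^n_t\ge ct/2-C\kappa_n|W^\sigma_t|$ for $t\ge T$, up to the original time $\tau+t_*$. This exceeds the rescaled threshold with limiting probability at least $1-\eta_L$. The solution with drift $b_+$ started from $X_{\sigma+T\delta}$ converges uniformly to $x^+$. By (A2), it does not meet the surface during $[\tau+t_*,1]$ either, so it coincides with $X$.

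If $\lambda=0$, then $\kappa_n\to0$ and the rescaled threshold tends to zero. The same bounds then hold with probability tending to one. ∎

When $\lambda=0$, put $v^n_\pm=b_\pm(X^-_\sigma)$, $\nu_n=\nabla g(X^-_\sigma)$ and
$$
S_n=-\frac y{\nu_n\cdot v^n_-},\qquad S_0=-\frac y{a_-},\qquad\bar Y_t=v^n_-t+(v^n_+-v^n_-)(t-S_n)_+ .
$$
Then $S_n-S_0\to0$ in probability, and $S_0$ is asymptotically uniform on $(L-1,L)$.

**Lemma 8.** *If $\lambda=0$, then for $k=0,\dots,T$,*

$$
\frac{Y^n_k-\bar Y_k}{\kappa_n}=W^\sigma_k+1_{\{k\ge L\}}\frac{\nu\cdot W^\sigma_{S_0}-u}{a_-}\,\Delta+o_P(1).
\tag{3.9}
$$

*Proof.* For $t\in[0,T]$ we have $b_\pm(X_{\sigma+\delta t})=v^n_\pm+O_P(\delta)$ and $N^n_t=y+\nu_n\cdot Y^n_t+O_P(\delta)$. The rescaled threshold is $\kappa_nu_n$. Let $t'$ and $t''$ be the first and last times at which $N^n$ equals it. Then
$$\kappa_nu_n=y+(\nu_n\cdot v^n_-)t'+\kappa_n\nu_n\cdot W^\sigma_{t'}+O_P(\delta).$$
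Hence $t'=S_n+\kappa_n(u-\nu\cdot W^\sigma_{S_0})/a_-+o_P(\kappa_n)$.

By (3.8), $c(t''-t')\le C\kappa_n[W^\sigma]_\gamma(t''-t')^\gamma$, so $t''-t'=o_P(\kappa_n)$. Therefore
$$Y^n_k=v^n_-k+(v^n_+-v^n_-)(k-t')_++\kappa_nW^\sigma_k+o_P(\kappa_n),$$
which gives (3.9). ∎

The extra noise term in (3.9) is the classical jump in the linearized flow at a switching surface (see [2]).

### 3.3 Proof of the rate of convergence

*Proof of Theorem 1.* It suffices to consider $\theta=\theta_n\to\theta_0$ and to work on $\Omega_L$. Since $\varepsilon+\delta=o(\rho)$ and $\rho\to0$, we have, uniformly in $t$,
$$
\rho^{-1}(X_{t+\rho}-2X_t+X_{t-\rho})=\Delta\,(1-|t-\sigma|/\rho)_++o_P(1).
$$
Hence $\tilde t=\sigma+o_P(\rho)$ and $\hat v_\pm\to v_\pm$ in probability.

Put $\bar v=(\hat v_++\hat v_-)/2$. Up to an additive constant and a positive factor, the criterion in Step 2 at $t_k=\sigma+\delta s$ is
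$$
\Phi(s)=\delta^{-1}(\hat v_+-\hat v_-)\cdot(X_{\sigma+\delta s}-X_\sigma-\delta s\,\bar v).
$$
For $|\delta s|\le2\rho$ we have $\Phi(s)\ge|\Delta|^2|s|/4-CT-C|W^\sigma_s|$, outside an event of vanishing probability. Since $\Phi(0)=0$, Lemma 6 shows that $k_0=(t_{\hat k}-\sigma)/\delta=O_P(1)$. All points used in Step 3 are then within $O_P(\delta)$ of $X_\sigma$. Thus $\hat\theta_n-\theta_n=O_P(\delta)$, which is the assertion if $\lambda>0$.

Let $\lambda=0$. At each integer $s$ we have $\Phi(s)=\frac12|\Delta|^2(|s-S_0|-S_0)+o_P(1)$. Hence $k_0\in\{L-1,L\}$ and $s_*=S_n-k_0+1\in(0,2)$, with probability tending to one. By Lemma 8, up to errors $O_P(\kappa_n)$,
$$
nD_{\hat k-2}=v^n_-,\qquad nD_{\hat k+1}=v^n_+,\qquad n(D_{\hat k-1}+D_{\hat k})=s_*v^n_-+(2-s_*)v^n_+ .
$$
By (A3), $\hat s=s_*+O_P(\kappa_n)$. Consequently
$$\hat\theta_n=g\big(X_\sigma+\delta S_nv^n_-+O_P(\delta\kappa_n)\big)=\theta_n+O_P(\delta\kappa_n+\delta^2)=\theta_n+O_P(r_n).\qquad∎$$

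### 3.4 Proof of the convergence of experiments

Put $\zeta=(U,\sigma,(W_t)_{t\le\sigma})$ and $\xi=(y,(W^\sigma_t)_{t\le0})$. Then $\xi$ is a function of $\zeta$, and the law of $\zeta$ does not depend on $u_n$. We define a process $Z^n$ from $X$, and its idealization $Z^u$ from $(y,W^\sigma)$, both for $t\ge0$.

If $\lambda>0$, put
$$
Z^n_t=Y^n_{t\wedge T}+\kappa(W^\sigma_t-W^\sigma_{t\wedge T}),\qquad
Z^u_t=\int_0^{t\wedge T}v(y+\nu\cdot Z^u_s-u)\,ds+\kappa W^\sigma_t .
$$
For $y<u$, the second equation has a unique strong solution by the proof of Lemma 4. For $y\ge u$, set $Z^u=\kappa W^\sigma$.

If $\lambda=0$, put
$$
Z^n_t=\frac{Y^n_{t\wedge T}-\bar Y_{t\wedge T}}{\kappa_n}+W^\sigma_t-W^\sigma_{t\wedge T},\qquad
Z^u_t=W^\sigma_t+\chi_0(t)\frac{\nu\cdot W^\sigma_{S_0}-u}{a_-}\Delta ,
$$
where $\chi_0$ rises linearly from $0$ to $1$ on $[S_0,L]$ and is constant on either side.

Write $\langle Z\rangle$ for the restriction of $Z$ to $(\mathbb T\cap[0,T])\cup[T,\infty)$.

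**Proposition 1.** $\limsup_n\|\mathrm{Law}(\zeta,\langle Z^n\rangle)-\mathrm{Law}(\zeta,\langle Z^u\rangle)\|\le\eta_L$.

*Proof.* We condition on the event that $g(X^-)<\theta$ on $[0,\sigma]$, that $\tau/2<\sigma<1-T\delta$, and, if $\lambda>0$, that $y<u$. This event depends only on $\zeta$, and its limiting probability is at least $1-\eta_L$. On it, the process $\hat Y_t=Y^n_{t\wedge T}+\kappa_n(W^\sigma_t-W^\sigma_{t\wedge T})$ solves (3.5) with noise $\kappa_nW^\sigma$ and the admissible drift
$$\beta_t(Y)=(\delta/\delta')\,b(X^-_\sigma+\delta'Y_t,\theta)\,1_{[0,T]}(t).$$

*The case $\lambda>0$.* Here $\hat Y=Z^n$. Apply Lemma 2(2) with
$$G_n(x)=(g(X^-_\sigma+\delta'x)-\theta)/\delta',\qquad A_n(x)=y-u+\nu\cdot x.$$
Its hypotheses hold by Lemma 6. Also $b_\pm(X^-_\sigma+\delta'\hat Y)\to v_\pm$ in probability in $\gamma$-Hölder norm on $[0,T]$. So the difference of the two drifts along $\hat Y$ is tight in $\|\cdot\|_*$ and tends to zero in $L^2$. The assertion follows from (3.3) and (3.7).

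*The case $\lambda=0$.* Put $O=(\zeta,(W^\sigma_t-W^\sigma_T)_{t\ge T})$, $V=(Z^n_k)_{k=1}^T$ and $V'=(Z^u_k)_{k=1}^T$. We must compare $(O,V)$ with $(O,V')$. By Lemma 8, $V-V'\to0$ in probability. To pass to total variation, we show that

$$
\lim_{e\to0}\limsup_n\sup_{|x|\le e}\|\mathrm{Law}(O,V+x)-\mathrm{Law}(O,V)\|=0,
\tag{3.10}
$$

and likewise for $V'$.

Fix $\eta\in(0,1/4)$ and $x=(x_1,\dots,x_T)$. Let $\phi(t)=\sum_kx_k(1-|t-k|/\eta)_+$ on $[0,T]$, and let $\phi$ be constant afterwards. Adding $\kappa_n\phi$ to $\hat Y$ leaves $O$ unchanged and adds $x$ to $V$. The new process solves (3.5) with the admissible drift $\beta(Y-\kappa_n\phi)+\kappa_n\dot\phi$.

Suppose that $S_0$ is at distance more than $2\eta$ from $\mathbb Z$, which has limiting probability $1-4\eta$. On each of the intervals $[k-\eta,k+\eta]\cap[0,T]$, the paths $\hat Y$ and $\hat Y-\kappa_n\phi$ then stay on one and the same side of the surface, outside an event of vanishing probability. Thus $\beta(\hat Y-\kappa_n\phi)-\beta(\hat Y)$ has $\gamma$-Hölder norm $O_P(\delta)=o_P(\kappa_n)$ on these intervals, and it vanishes elsewhere.

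In (3.7) we therefore have $\|h\|_{\mathcal H}\le C_\eta|x|+o_P(1)$ on this event. So the upper limit over $n$ in (3.10) is at most $\omega(5\eta+C_\eta e)$, which proves (3.10). For $V'$, use the shift $W^\sigma\mapsto W^\sigma+\phi$, noting that $\phi(S_0)=0$ on the same event.

Finally, add to $V$ and $V'$ an independent vector with a smooth density supported in $\{|x|\le e\}$. For fixed $e$, the distance between the two resulting joint laws with $O$ is at most $E\min(1,C_e|V-V'|)$, which tends to zero. Now let $e\to0$ and use (3.10). ∎

*Proof of Theorem 2.* Let $D_u^L$ be the law of $(\xi,\langle Z^u\rangle)$ when $(y,W^\sigma)$ has law $\Pi_L$.

*Step 1: simulating the sample.* Given $(\xi,\langle Z\rangle)$, draw $\zeta$ from its conditional law given $\xi$. This produces $X^-$ on $[0,\sigma]$. Invert the definition of $Z^n$ to obtain the observations in $[\sigma,\sigma+T\delta]$ and the noise increments after this interval. Then solve the equation with drift $b_+$ up to time $1$. This defines a Markov kernel $\mathsf K_n$ that does not depend on the local parameter.

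On $\Omega_L$, the deterministic part of this construction turns $(\zeta,\langle Z^n\rangle)$ into the actual sample. Moreover, $Z^u$ is conditionally independent of $\zeta$ given $\xi$, because it is a function of $\xi$ and of the increments of $B$ after $\sigma$. Lemmas 6 and 7 and Proposition 1 therefore give

$$
\limsup_n\|P^n_{\theta_n+r_nu_n}-\mathsf K_nD^L_u\|\le\eta_L .
\tag{3.11}
$$

*Step 2: reading the window from the sample.* On $\Omega_L$ the sample determines $\sigma$, $y$ and $(Z^n_t)_{t\in\mathbb T_n\cap[0,T]}$, by a rule that does not involve $u$. By Proposition 1 and Lemma 6, the joint law of the last two is within $\eta_L+o(1)$ of the corresponding marginal of $D^L_u$.

*Step 3: comparing the window with $\mathcal E_\lambda$.* Fix $K$; now $\eta_L$ may depend on $K$. We claim that the following hold up to errors $\eta_L$, with maps that do not depend on $u$.

- $D^L_u$ is the image of $Q_u$ under a $\mathcal G^+_K$-measurable map.
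- The restriction of $Q_u$ to $\mathcal G^-_{K,n}$ is an image of the marginal in Step 2.

Let $\lambda>0$ and solve (2.3) under $\Pi_L$. The solution satisfies (3.8) on the whole line and has bounded drift. As in Lemma 7, with probability at least $1-\eta_L$,
$$N<\min(u,0)\text{ on }(-\infty,K],\qquad N>\max(u,0)\text{ on }[T-K,\infty).$$
On this event $N_0=z$ and
$$Y_t=v_-t+\kappa W_t\quad(t\le0),\qquad Y_t=Z^u_t+v_+(t-T)_+\quad(t\ge0).$$
Also, $0$ is the first integer at which $N\ge-La_-$, and the first integer at which $N\ge0$ lies in $[K,T-K]$. Both origins can be read from the values of $N$ at integers. The claim follows from Lemma 4.

Let $\lambda=0$. Subtract from $Z^u$ the observable term $\chi_0\,\Delta\,(\nu\cdot Z^u_{L-1})/a_-$, and move the origin to $L-1$. This operation is invertible and yields exactly (2.2), with $S=S_0-L+1$. The claim then holds without error for $L>K$.

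*Step 4: conclusion.* Let $u$ range over a finite set. Let $n\to\infty$ and then $L\to\infty$. By Steps 1–3, the sample is asymptotically at most as informative as $\mathcal G^+_K$ and at least as informative as $\mathcal G^-_{K,n}$, in the sense of deficiency. By Lemma 5, the Le Cam distance to $\mathcal E_\lambda$ tends to zero on this finite set.

Applying (3.11) to $u_n\to u$ and to the constant sequence $u$ gives

$$
\|P^n_{\theta_n+r_nu_n}-P^n_{\theta_n+r_nu}\|\to0 .
\tag{3.12}
$$

So the local experiments are asymptotically equicontinuous in total variation on $[-M,M]$. The limit family is continuous as well, since pairwise distances converge. Replacing $u$ by the nearest point of a fine finite grid proves the theorem. ∎

### 3.5 Proof of mixed normality and of the minimax theorem

*Proof of Theorem 3.* (1) In $\mathcal E_0$, the joint law of $S$ and the increments $Y_{k+1}-Y_k$, $k\ne0$, does not depend on $u$. Given these, $Y_1$ is Gaussian with covariance $\Sigma(S)$, and $u$ shifts its mean by $-u\Delta/a_-$.

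The matrix $\Sigma(s)$ is invertible. Indeed, a Cameron–Martin shift with derivative supported in $[s,1]$ moves the vector in (2.4) in any given direction and fixes the conditioning variables. So the log-likelihood ratio of $\mathcal E_0$ is $uI(S)^{1/2}\mathcal N-u^2I(S)/2$.

By Theorem 2, the log-likelihood ratios $\Lambda_n(u)$ of the sample converge to this process in finite-dimensional distributions (see Le Cam and Yang [9]). Take $J_n=(\Lambda_n(1)-\Lambda_n(-1))/2$ and $I_n=-\Lambda_n(1)-\Lambda_n(-1)$.

(2) Suppose that LAMN holds with rate $\varphi_n$, and pass to a subsequence along which $\varphi_n/r_n$ converges in $[0,\infty]$. The limit is not $0$, by (3.12). It is not $\infty$, because Theorem 1 would contradict contiguity. By Theorem 2 and (3.12), the log-likelihood ratio $\Lambda(u)$ of $\mathcal E_\lambda$ is then such that $\Lambda(u)/u^2$ converges in law, as $u\to\infty$, to a strictly negative variable. We show instead that $\Lambda(u)\ge-o_P(u^2)$ under $Q_0$.

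Let $\Lambda^*(u)=\log dQ_u/dQ_0$ for the whole path. Since $Ee^{\Lambda^*-\Lambda}=1$, it is enough to prove $\Lambda^*(u)=o_P(u^2)$.

Move the origin to the first integer at which $N\ge-La_-$, and now put $T=2u/c$. With limiting probability at least $1-\eta_L$, we have $N<0$ on $(-\infty,0]$ and $N>u$ on $[T,\infty)$. On this set of paths, $Q_0$ and $Q_u$ agree with the laws obtained from $\Pi_L$ by setting the drift equal to $v_+$ after $T$. So $\Lambda^*(u)$ is given there by (3.6), with
$$h_t=-\kappa^{-1}\Delta\,1_{\{0\le N_t<u\}}\,1_{[0,T]}(t).$$
It remains to check that $\|h\|^2_{\mathcal H}=o_P(T^2)$.

If $H\le1/2$, the Hardy–Littlewood–Sobolev inequality gives $\|h\|_{\mathcal H}\le C\|h\|_{L^{1/(1-H)}}\le CT^{1-H}$.

If $H>1/2$, then $\|h\|_{\mathcal H}^2=C\iint|h_t-h_s|^2|t-s|^{-2H}ds\,dt$. Pairs with $|t-s|>1$, or with a point outside $[0,T]$, contribute $O(T)$. For the others we use (3.4) at the levels $0$ and $u$. The Hölder constant of $N$ over such pairs is $O_P(T^{1/2})$, by stationarity of the increments of $W$. Lemma 1, applied from time $(t-1)_+$, gives $\sup_xE\int_0^T|N_t-x|^{-q}dt=O(T)$. Hence $\|h\|_{\mathcal H}^2=O_P(T^{3/2})$. ∎

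*Proof of Theorem 4.* Let $R_{n,M}(\theta')$ be the minimax risk for the sample when it is known that $|\theta-\theta'|\le Mr_n$. Le Cam distance controls risks for bounded losses. So Theorem 2 gives $R_{n,M}(\theta_n)\to R_M(\theta_0)$ whenever $\theta_n\to\theta_0$. This proves the lower bound. It also shows that $R_M$ is continuous and that $R_{n,M}\to R_M$ locally uniformly. Since $Q_0$ and $Q_1$ are equivalent, $R\ge R_1>0$.

Fix an integer $M$. Partition the line into intervals of length $2Mr_n$, shifted by an independent variable that is uniform on $\{0,r_n,\dots,(2M-1)r_n\}$. For each interval choose an estimator that is minimax on it to within $1/n$. Use the one belonging to the interval that contains $\hat\theta_n$.

The probability that this interval does not contain $\theta$ is at most
$$E_\theta\min\Big(1,\frac{1+|\hat\theta_n-\theta|/r_n}{2M}\Big).$$
By Theorem 1, the risk is therefore at most $R_M(\theta)+e_M+o(1)$, uniformly on each compact set, where $e_M\to0$ as $M\to\infty$.

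Combined with the lower bound, this gives $R_M\le R\le R_M+e_M$ locally, so $R$ is continuous. Letting $M=M_n\to\infty$ slowly, along an exhaustion of $\Theta$ by compact sets, gives $\theta^*_n$.

For $\lambda=0$, the formula for $R$ is the minimax risk of a mixed normal location experiment (see Jeganathan [5] and [9]). ∎

**Remark 3.** For $\lambda=0$, an explicit correction of $\hat\theta_n$ approaches the bound. Let $j$ be the last index before $g(X_{t_k})$ first reaches $\hat\theta_n$. Put $x=X_{t_j}$ and $\tilde s=n(\hat\theta_n-g(x))/(\nabla g(x)\cdot b_-(x))$. Form the residuals
$$
e_k=D_{j+k}-\frac1n\begin{cases}b_-(x),&k<0,\\ \tilde s\,b_-(x)+(1-\tilde s)\,b_+(x),&k=0,\\ b_+(x),&k>0.\end{cases}
$$
By Lemma 8 and Theorem 1, up to $o_P(1)$, the number $\tilde s$ equals $S$ and $e_k/r_n$ equals $Y_{k+1}-Y_k$ in (2.2), with $u$ replaced by $(\theta-\hat\theta_n)/r_n$. Add to $\hat\theta_n$ the generalized least squares estimate of $r_nu$ based on $|k|\le K$. The normalized error then has limit law $I_K(S)^{-1/2}\mathcal N$. Here $I_K$ is defined by (2.4) with conditioning on $0<|k|\le K$ only, and $I_K\uparrow I$.

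## 4 An example

Consider the threshold fractional Ornstein–Uhlenbeck process
$$
dX_t=-\big(k_11_{\{X_t>m\}}+k_21_{\{X_t\le m\}}\big)X_t\,dt+\varepsilon\,dW_t,\qquad X_0=1,
$$
where $k_1\ne k_2$ are positive and $m\in(e^{-k_1},1)$ is unknown. We modify the two linear drifts outside $[-1,2]$ to make them bounded. Then (A1)–(A3) hold with $g(x)=-x$ and $\theta=-m$.

Let $\varepsilon=n^{-a}$ with $0<a<1$. The optimal rate for $m$ is $n^{-a/(1-H)}$ if $a\le1-H$, and $n^{-a-H}$ if $a>1-H$. The model is LAMN exactly in the second case, with
$$
I(s)=\frac{(k_1-k_2)^2}{\operatorname{Var}\big(k_2W_s+k_1(W_1-W_s)\ \big|\ W_{k+1}-W_k,\ k\ne0\big)} .
$$

For $H=1/2$ the denominator is $k_2^2s+k_1^2(1-s)$. So the information is random even for Brownian noise, and the efficient limit law has variance $(k_1^2+k_2^2)/(2(k_1-k_2)^2)$.

For $H=1/2$ and $a<1/2$, the rate is $\varepsilon^2$. By (3.6), the limit log-likelihood ratio for $u>0$ is
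$$
-\Delta\int_{\mathbb R}1_{\{0\le N_t<u\}}\,dW_t-\frac{\Delta^2}2\int_{\mathbb R}1_{\{0\le N_t<u\}}\,dt,\qquad\Delta=(k_1-k_2)m .
$$
Its last term is a random occupation time. In the classical limit for a change point in time [4], the corresponding term is a constant multiple of $|u|$.
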